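# Exactly Gaussian Shapley Value Estimates for Bounded Utilities with a Near-Optimal Expected Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In machine learning, the *Shapley value* (SV) is usually estimated by sampling, so each player is paid their SV plus a random error. The law of this error depends on the utility function, and players with equal SVs can bear very different risks. *Can the error be made the same for everyone, whatever the utility?* We show that it can. For $n$ players, utilities in $[-1,1]$ and any $\sigma\in(0,1]$, we give an estimator whose errors are *exactly* independent $\mathcal N(0,\sigma^2)$ variables. It uses $O\big((\sqrt n/\sigma+\sigma^{-2})\log^{5/2}(n/\sigma)\big)$ utility evaluations in expectation, even if evaluations return only bounded unbiased samples. For $\sigma\ge 2^{-n/8}$, this is optimal up to the logarithmic factor among all estimators with a utility-independent error law and mean squared error $\sigma^2$ per player. If also $\sigma\le n^{-1/2}$, the same holds among *all* estimators of that accuracy. Our bounds count evaluations and do not restrict other computation.

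## 1 Introduction

The SV is a standard way to divide credit among training examples (Ghorbani and Zou 2019) or features (Lundberg and Lee 2017). For a set $N$ of $n\ge2$ players and a utility function, or *game*, $v:2^N\to[-1,1]$, it is

$$\phi_i=\phi_i(v):=\mathbb E_\pi\big[v(P_i^\pi\cup\{i\})-v(P_i^\pi)\big],\tag{1}$$

where $P_i^\pi$ is the set of players before $i$ in a uniformly random permutation $\pi$. Evaluating $v$ may require training a model, so $\phi$ is replaced by an estimate $\hat\phi$ computed from few evaluations.

Zhou et al. (2023) pointed out that the fairness of $\phi$ does not carry over to $\hat\phi$. Suppose that one player always contributes $1/n$, while another contributes $1$ with probability $1/n$ and nothing otherwise. Their SVs agree, but Monte Carlo (MC) sampling pays the first a sure amount and the second a lottery. Zhou et al. measure precision by a *fidelity score* and allocate samples to even out these scores. They bound the probability of approximate fairness by Chebyshev's inequality, and ask for a tight bound and whether biased estimators could do better.

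We study the strongest form of equal precision. *(i) Can the whole law of the error be the same for all players and all games?* The payments would then depend on the game only through its SV. No player could improve their lottery without raising their SV, whatever their attitude to risk, and error probabilities would be known exactly. The central limit theorem does not give this, since it is approximate and its covariance depends on the game.

*(ii) What budget does this require?* Modern estimators use each evaluation for all players at once (Kolpaczki et al. 2024; Musco and Witter 2025). They reach Euclidean error $\epsilon$ with $O(n/\epsilon^2)$ evaluations (Li, Yu, and Low 2026), that is, a typical error $\sigma$ per player with $O(\sigma^{-2})$ evaluations in total. This sharing couples the $n$ errors in an unknown way. Giving it up would cost a factor of $n$.

Our contributions are as follows:

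- We give an estimator with law exactly $\mathcal N(\phi,\sigma^2I)$ on every bounded game, with expected budget $\tilde O(\sqrt n/\sigma+\sigma^{-2})$ (Proposition 1). It turns the Chebyshev bound of Zhou et al. into an identity (Corollary 1).
- We prove that both terms are necessary when $2^{-n/8}\le\sigma\le1$, for every game-independent error law, biased or not. We also prove that the budget has to be random (Proposition 2).
- We derive the estimator from a general method that converts samples of a high-dimensional mean into an exact Gaussian observation of that mean (Proposition 3).
- For monotone games evaluated without noise, we add a simple estimator whose fidelity scores are all exactly equal (Proposition 4).

## 2 Preliminaries

**Budget.** An estimator chooses coalitions adaptively and stops almost surely. Its *budget* is the number of evaluations. Other computation, including sampling from a fully specified distribution, is free. An *exact* evaluation of $S$ returns $v(S)$. A *noisy* evaluation returns a fresh sample from an unknown law on $[-1,1]$ with mean $v(S)$, as with randomised training. Propositions 1 and 3 allow noise, and our lower bounds hold even without it. The norm $\|\cdot\|$ is Euclidean.

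**Fairness of SV and of its estimates.** The SV gives zero to a player who never contributes (*nullity*) and equal amounts to interchangeable players (*symmetry*). It gives more to $i$ than to $j$ if replacing $j$ by $i$ never hurts and sometimes helps (*strict desirability*). Zhou et al. (2023) relax these axioms using tolerances $\epsilon_1,\epsilon_2>0$. They show that the relaxed axioms hold on the event

$$|\hat\phi_i-\phi_i|\le\epsilon_1|\phi_i|+\epsilon_2\quad\text{for all }i\in N.\tag{2}$$

Their $(\epsilon_1,\epsilon_2,\delta)$-Shapley fairness therefore holds whenever (2) has probability at least $1-\delta$. With $\xi=\epsilon_2/\epsilon_1$, the fidelity score of an unbiased estimate is $f_i=(|\phi_i|+\xi)^2/\mathbb V[\hat\phi_i]$.

**Sampling-based estimation.** Write $w_k=n/(k(n-k))$. Collecting terms in (1) gives $\phi=\sum_Sv(S)c_S$, where $c_N=-c_\emptyset=\mathbf 1/n$ and

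$$c_S=\frac{w_k}{\binom nk}\Big(\mathbf 1_S-\frac kn\mathbf 1\Big)\quad\text{for }0<|S|=k<n.\tag{3}$$

Many estimators sample this sum. Their analyses give concentration bounds (Li, Yu, and Low 2026), asymptotic confidence intervals (Covert and Lee 2021), or first-order expansions with game-dependent variance (Liu et al. 2026). To our knowledge, none has a game-independent error law without enumerating the coalitions.

**Known error laws elsewhere.** Stein (1945) obtained a known error law for a normal mean with unknown variance. Huber (2017) obtained a known relative error law for a Bernoulli mean. Brennan, Bresler, and Huleihel (2018) map Bernoulli variables to Gaussians approximately, entry by entry. The requirement that an approximation depend on its input only through the exact answer is the functional privacy of Feigenbaum et al. (2006).

## 3 Pivotal Fairness for Shapley Value Estimates

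### 3.1 Fairness Guarantee via an Exact Error Law

**Definition 1 (Pivotal Estimator).** An estimator is *pivotal* if the law of the vector $\hat\phi-\phi(v)$ is the same for every $v:2^N\to[-1,1]$. It has *accuracy* $\sigma$ if $\mathbb E(\hat\phi_i-\phi_i)^2\le\sigma^2$ for every such $v$ and every $i$.

**Proposition 1 (Exactly Gaussian Estimates).** *For every $n\ge2$ and $\sigma\in(0,1]$, there is an estimator such that for every $v:2^N\to[-1,1]$, with exact or noisy evaluations,*

$$\hat\phi\sim\mathcal N(\phi(v),\sigma^2I_n).$$

*Its expected budget is*

$$O\left(\Big(\frac{\sqrt{n\log n}}{\sigma}+\frac{\log n}{\sigma^2}\Big)\log^{3/2}\frac n\sigma\right).$$

Sec. 4 describes the estimator. All proofs are in App. B. Let $\Phi$ be the standard normal distribution function.

**Corollary 1.** *This estimator has the following properties.*

1. *If $\phi_i=0$, then $\hat\phi_i\sim\mathcal N(0,\sigma^2)$.*
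2. *If $\phi_i=\phi_j$, exchanging $\hat\phi_i$ and $\hat\phi_j$ leaves the law of $\hat\phi$ unchanged.*
3. *If $\phi_i>\phi_j$, then $\Pr[\hat\phi_i>t]>\Pr[\hat\phi_j>t]$ for every real $t$.*
4. *Event (2) has probability exactly $\prod_i\big(2\Phi(\epsilon_1\sqrt{f_i})-1\big)$. This is at least $1-\delta$ if $\sigma\le\epsilon_2/\sqrt{2\ln(2n/\delta)}$.*
5. *With exact evaluations, two more evaluations give an estimate that always sums to $v(N)-v(\emptyset)$ and has law $\mathcal N\big(\phi,\sigma^2(I-\mathbf 1\mathbf 1^\top/n)\big)$.*

Items 1–3 are the three axioms, stated for lotteries and without tolerances. Items 2 and 3 require only a comparison of SVs, so they cover the two players in Sec. 1. Item 3 holds however small the gap is. Item 4 replaces the Chebyshev lower bound $\prod_i(1-1/(\epsilon_1^2f_i))$ of Zhou et al. by an equality.

### 3.2 The Budget That Pivotal Fairness Requires

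**Proposition 2 (Lower Bounds).** *Suppose that evaluations are exact and $2^{-n/8}\le\sigma\le1$.*

*(a) A pivotal estimator with accuracy $\sigma$ has expected budget at least $\sqrt n/(32\sigma)$ on every game.*

*(b) If $\sigma\le1/40$, any estimator with accuracy $\sigma$ has expected budget at least $1/(1200\sigma^2)$ on some game.*

*(c) On some game, a pivotal estimator evaluates all $2^n$ coalitions with positive probability.*

For $\sigma>1/40$, the bound in (a) is already $\Omega(\sigma^{-2})$. Throughout the stated range, the optimal expected budget of pivotal estimation is therefore

$$\tilde\Theta\big(\sqrt n/\sigma+1/\sigma^2\big).$$

Neither bias nor a non-Gaussian error law can save more than logarithmic factors. When $\sigma\le n^{-1/2}$, the second term dominates, and (b) applies to every estimator. In particular, root mean squared Euclidean error $\epsilon\le1$ costs $\tilde O(n/\epsilon^2)$ evaluations with exactly Gaussian errors. Part (b) is a standard testing argument. Part (c) explains why we bound the budget in expectation.

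## 4 Fairness via Exact Gaussian Sampling

We prove a statement about general means.

**Proposition 3.** *Let $p$ be a known distribution on a finite set $\Omega$. Let $b_S\in\mathbb R^d$, $S\in\Omega$, be known vectors such that, for some $\kappa\ge1$,*

$$\mathbb E_{S\sim p}\,e^{\langle b_S,y\rangle}\le e^{\kappa^2\|y\|^2/2}\quad\text{for all }y\in\mathbb R^d.\tag{4}$$

*Let $v:\Omega\to[-1,1]$ be unknown, and put $\mu=\mathbb E_p[v(S)b_S]$. One can sample exactly from $\mathcal N(\mu,I_d)$ with $O(D\log^{3/2}D)$ exact or noisy evaluations in expectation, where $D=32\kappa^2+4\kappa\sqrt d$.*

The mean $\phi/\sigma$ has this form with $d=n$ and $\kappa=O(\sqrt{\log n}/\sigma)$, which gives Proposition 1 (App. B.5). The Banzhaf value is also covered: take $p$ uniform, $b_S=2(2\cdot\mathbf 1_S-\mathbf 1)/\sigma$ and $\kappa=2/\sigma$.

Estimating $\mu$ to constant Euclidean error by averaging can take order $\kappa^2d$ samples. So we cannot simply locate $\mu$ and then correct a nearby Gaussian by rejection. Instead we build a Markov chain whose stationary law is almost the target, sample that law exactly, and then correct it. App. A gives the pseudo-code.

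### 4.1 Cancelling the Unknown Mean by Poisson Thinning

Set

$$B=32\kappa+4\sqrt d,\qquad m=\lceil200D\sqrt{\ln D}\rceil,\qquad T=\lceil\log_2(4B\sqrt m)\rceil,$$

so that $D=\kappa B\ge36$. Let $K=\{y:\|y\|\le B\}$, and let $\gamma$ be the standard Gaussian density.

Let $\chi$ be the odd function with $\chi(u)=u$ on $[0,\frac14]$ and $\chi(u)=\frac14+\frac14\tanh(4u-1)$ for $u\ge\frac14$. It is $C^2$, with $|\chi|\le\frac12$, $0\le\chi'\le1$ and $|\chi''|\le4$.

A *sample* $x=(S,V)$ consists of $S\sim p$ and the result $V$ of evaluating $S$. Define

$$a_x=b_S/m,\qquad \ell_x(y)=1+V\chi(\langle a_x,y\rangle)\in[\tfrac12,\tfrac32].$$

A *pool* $\mathcal C$ is a list of $M\sim\mathrm{Poisson}(2m)$ independent samples, indexed by $j$. It defines a Markov kernel $P_{\mathcal C}$ on $K$, which moves from $y$ as follows:

1. Form $J\subseteq\{1,\dots,M\}$ by keeping each $j$ independently with probability $p_j(y)=\ell_j(y)/2$.
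2. Draw the next state from the density $\rho_J(z)\propto\mathbf 1_K(z)\gamma(z)\prod_{j\in J}\ell_j(z)$.

Once the pool has been evaluated, $P_{\mathcal C}$ is completely known.

**Lemma 1 (Invariance).** *The averaged kernel $\mathbb E P_{\mathcal C}$ preserves the density*

$$\nu(y)\propto\mathbf 1_K(y)\,\gamma(y)\exp\big(m\,\mathbb E_x\ell_x(y)\big).$$

If $\chi$ were the identity, $\nu$ would be $\mathcal N(\mu,I)$ conditioned on $K$. The auxiliary variables used here are those of Poisson-minibatched Gibbs sampling (Zhang and De Sa 2019). The new step is the next one.

### 4.2 Forgetting the Starting Point

Call a pool *good* if $M\le4m$ and $\sum_ja_ja_j^\top\preceq\eta I$, where $\eta=1/100$.

**Lemma 2 (Contraction).** *Let $\mathcal C$ be good and $f:K\to(0,\infty)$. If $\log f$ is $L$-Lipschitz, then $\log P_{\mathcal C}f$ is $L/2$-Lipschitz.*

Bounds of this form appear in work on the curvature of Markov chains (Caputo, Münch, and Salez 2025). Ours needs only a spectral condition on the pool, which already holds at pool size of order $\kappa^2+\kappa\sqrt d$. Because it controls logarithms, it compares transition densities pointwise.

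A *block* $\mathcal B$ consists of $T$ independent pools. It is good if all of them are good. Its kernel $P_{\mathcal B}$ is the product of their kernels.

**Lemma 3 (Minorisation).** *A block is good with probability at least $1/2$. For a good block, $P_{\mathcal B}(y,\cdot)\ge\frac12P_{\mathcal B}(0,\cdot)$ for all $y\in K$.*

So, with constant probability, a block forgets its starting point entirely. The multigamma form of coupling from the past (Propp and Wilson 1996; Murdoch and Green 1998) then samples $\nu$ exactly with $O(mT)$ expected evaluations.

### 4.3 Removing the Clipping and the Ball

Two rejection steps remove $\chi$ and $K$. Both use a standard Poisson coin (cf. Beskos, Papaspiliopoulos, and Roberts 2006).

**Lemma 4 (Poisson Coin).** *Given $r:\Omega\to\mathbb R$ and $t>0$ with $\mathbb E_p|r|\le t$, one can generate an event of probability $\exp(\mathbb E_p[vr]-t)$ with at most $2t$ expected evaluations.*

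The second rejection step must give $K^c$ exactly the right mass, which is unknown. We cancel the unknown normalising constant with an auxiliary exact sample, an idea used by Møller et al. (2006).

*Remark.* Exactness uses a residual kernel for which we have no polynomial-time implementation. The plain chain needs only draws from strongly log-concave densities on a ball. After $k$ blocks, it is within total variation distance $(3/4)^k+O(D^{-10})$ of $\mathcal N(\mu,I)$, by Lemma 3, (8) and (9).

### 4.4 Equal Fidelity Scores in Monotone Games

Proposition 1 equalises absolute errors, whereas fidelity measures error relative to $|\phi_i|+\xi$. For monotone games, these relative errors can also be equalised. This is much easier. It combines the sampling of pivotal players (Mann and Shapley 1960) with the estimator of Huber (2017).

**Proposition 4.** *Let $\xi>0$ and let $k\ge3$ be an integer. For monotone $v:2^N\to[-1,1]$ with exact evaluations, there is an unbiased estimator such that*

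$$\frac{\hat\phi_i-\phi_i}{\phi_i+\xi}=\frac{k-1}{\Gamma_i}-1,$$

*where the $\Gamma_i$ are independent $\mathrm{Gamma}(k,1)$ variables. Every fidelity score equals $k-2$. The expected budget is $2+O\big(\xi^{-1}(k+\log n)\log n\big)$.*

## 5 Discussion and Conclusion

For bounded utilities, the error of an SV estimate can be made exactly Gaussian, identical across players and independent of the game. For $2^{-n/8}\le\sigma\le1$, we determined the expected budget of pivotal estimation up to logarithmic factors. When also $\sigma\le n^{-1/2}$, these factors are its only cost over ordinary estimation.

The results are theoretical. Our constants are large, and we report no experiments. Two questions remain open: whether the exact sampler can run in polynomial time with the same budget, and whether any logarithmic factor is necessary.

## References

- Beskos, A.; Papaspiliopoulos, O.; and Roberts, G. 2006. Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli*.
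- Bobkov, S.; and Ledoux, M. 2000. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *GAFA*.
- Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.
- Brennan, M.; Bresler, G.; and Huleihel, W. 2018. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.
- Caputo, P.; Münch, F.; and Salez, J. 2025. Entropy and curvature: beyond the Peres–Tetali conjecture. *Trans. AMS*.
- Covert, I.; and Lee, S.-I. 2021. Improving KernelSHAP. *AISTATS*.
- Feigenbaum, J.; Ishai, Y.; Malkin, T.; Nissim, K.; Strauss, M.; and Wright, R. 2006. Secure multiparty computation of approximations. *ACM Trans. Algorithms*.
- Ghorbani, A.; and Zou, J. 2019. Data Shapley. *ICML*.
- Huber, M. 2017. A Bernoulli mean estimate with known relative error distribution. *Random Struct. Algorithms*.
- Joag-Dev, K.; and Proschan, F. 1983. Negative association of random variables with applications. *Ann. Statist.*
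- Kearns, M.; and Saul, L. 1998. Large deviation methods for approximate probabilistic inference. *UAI*.
- Kolpaczki, P.; Bengs, V.; Muschalik, M.; and Hüllermeier, E. 2024. Approximating the Shapley value without marginal contributions. *AAAI*.
- Li, W.; Yu, Y.; and Low, B. K. H. 2026. Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438.
- Liu, Z.; Lee, K.; Zhang, Y.; and Tang, W. 2026. First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827.
- Lundberg, S.; and Lee, S.-I. 2017. A unified approach to interpreting model predictions. *NeurIPS*.
- Mann, I.; and Shapley, L. 1960. Values of large games, IV. RAND.
- Møller, J.; Pettitt, A.; Reeves, R.; and Berthelsen, K. 2006. An efficient Markov chain Monte Carlo method for distributions with intractable normalising constants. *Biometrika*.
- Murdoch, D.; and Green, P. 1998. Exact sampling from a continuous state space. *Scand. J. Statist.*
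- Musco, C.; and Witter, R. T. 2025. Provably accurate Shapley value estimation via leverage score sampling. *ICLR*.
- Propp, J.; and Wilson, D. 1996. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Struct. Algorithms*.
- Stein, C. 1945. A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.*
- Zhang, R.; and De Sa, C. 2019. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. *NeurIPS*.
- Zhou, Z.; Xu, X.; Sim, R. H. L.; Foo, C. S.; and Low, B. K. H. 2023. Probably approximate Shapley fairness with applications in machine learning. *AAAI*. arXiv:2212.00630.

## A Algorithm Pseudo-code

For a block $\mathcal B$, let $\alpha_{\mathcal B}=1/2$ if it is good and $\alpha_{\mathcal B}=0$ otherwise. By Lemma 3,

$$R_{\mathcal B}(y,\cdot)=\frac{P_{\mathcal B}(y,\cdot)-\alpha_{\mathcal B}P_{\mathcal B}(0,\cdot)}{1-\alpha_{\mathcal B}}$$

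is a Markov kernel. Write $\mathrm{Coin}(r,t)$ for the event of Lemma 4, and define the known functions

$$r_y(S)=\langle b_S,y\rangle-m\chi(\langle b_S,y\rangle/m),\qquad h(z)=\frac{\mathbf 1_{K^c}(z)\,e^{2\kappa\|z\|}\gamma(z)}{\gamma(K)}.$$

Here $\gamma(K)=\int_K\gamma$. We check in App. B.4 that $\int h\le1$. Every call below uses fresh randomness and fresh evaluations.

**Procedure Stationary**

1. For $s=1,2,\dots$, draw a block $\mathcal B_s$ and stop with probability $\alpha_{\mathcal B_s}$. Let $\tau$ be the stopping index.
2. Draw $y\sim P_{\mathcal B_\tau}(0,\cdot)$.
3. For $s=\tau-1,\dots,1$, replace $y$ by a draw from $R_{\mathcal B_s}(y,\cdot)$. Return $y$.

**Procedure Ball**

1. Draw $y$ from Stationary.
2. If $\mathrm{Coin}(r_y,1)$ occurs, return $y$. Otherwise restart.

**Procedure Gaussian**

1. Draw $y$ from Ball. With probability $1/2$, return $y$.
2. With probability $1-\int h$, restart. Otherwise draw $z$ with density proportional to $h$.
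3. If $\mathrm{Coin}(S\mapsto\langle b_S,z-y\rangle,\ 2\kappa\|z\|)$ occurs, return $z$. Otherwise restart.

## B Proofs and Derivations

Besides elementary probability, we use three published facts.

**(T) Transport inequality** (Bobkov and Ledoux 2000). If $\rho\propto e^{-U}$ on a convex body and $\nabla^2U\succeq\alpha I$, then $W_2(\rho',\rho)^2\le(2/\alpha)\,\mathrm{KL}(\rho'\|\rho)$ for every law $\rho'$. Here $W_2$ is the quadratic Wasserstein distance.

**(E) Tensorisation** (Boucheron, Lugosi, and Massart 2013, Ch. 4). Let $\mathrm{Ent}\,F=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$ for $F>0$. Under a product measure, $\mathrm{Ent}\,F\le\sum_j\mathbb E\,\mathrm{Ent}_jF$, where $\mathrm{Ent}_j$ acts on coordinate $j$ alone.

**(S) Random subsets.** Let $S$ be a uniform $k$-subset of $N$ with $0<k<n$, and put $\lambda_k=\ln(n/\min\{k,n-k\})$. If $y\ge0$ or $y\le0$ coordinatewise, then

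$$\mathbb E\,e^{\langle\mathbf 1_S-\frac kn\mathbf 1,\,y\rangle}\le e^{\|y\|^2/(4\lambda_k)}.$$

Indeed, negative association (Joag-Dev and Proschan 1983) bounds the left side by the product of the coordinate moment generating functions. For a centred Bernoulli$(q)$ variable, that function at $s$ is at most $\exp\frac{(1-2q)s^2}{4\ln((1-q)/q)}$, read as $e^{s^2/8}$ at $q=\frac12$ (Kearns and Saul 1998). For $q\le\frac12$, this is at most $\exp\frac{s^2}{4\ln(1/q)}$, because $-\ln(1-q)\le2q\ln(1/q)$. The case $q>\frac12$ is symmetric.

We also use the standard consequences of (4):

$$\mathbb E\langle b_S,y\rangle^2\le\kappa^2\|y\|^2,\qquad \Pr[|\langle b_S,y\rangle|>t]\le2e^{-t^2/(2\kappa^2\|y\|^2)}.\tag{5}$$

In particular, $\|\mu\|\le\kappa$.

### B.1 Proof of Lemma 1

Let $\omega$ be the law of one sample. The pool is a Poisson process with intensity $2m\omega$. Given $y$, the kept samples form a Poisson process with intensity $m\ell_x(y)\,\omega(dx)$. Its density with respect to the Poisson process of intensity $m\omega$ is

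$$\exp\big(m-m\mathbb E_x\ell_x(y)\big)\prod_{j\in J}\ell_j(y).$$

Multiplying by $\nu(y)$ cancels the factor containing $\mathbb E_x\ell_x(y)$. So if $y\sim\nu$, its conditional density given the kept samples is $\rho_J$. Redrawing $y$ from this conditional law preserves its marginal law. ∎

### B.2 Proof of Lemma 2

Let $Q_y$ be the product law of $J$ given $y$, and put $g(J)=\log\int f\rho_J$. Then $P_{\mathcal C}f(y)=\mathbb E_{Q_y}e^g$, and $g$ does not depend on $y$.

*Step 1: tilting by $f$ moves $\rho_J$ by at most $4L$.* Since $|\chi''|\le4$ and $\ell_j\ge\frac12$, we have $\nabla^2\log\ell_j\preceq8a_ja_j^\top$. Hence $-\nabla^2\log\rho_J\succeq(1-8\eta)I\succeq I/2$ on $K$.

Let $\rho_J^f\propto f\rho_J$. Let $(Y^f,Y)$ be an optimal coupling of $\rho_J^f$ and $\rho_J$, and write $W_2^2=\mathbb E\|Y^f-Y\|^2$. By Jensen's inequality,

$$\mathrm{KL}(\rho_J^f\|\rho_J)=\mathbb E\log f(Y^f)-\log\mathbb Ef(Y)\le\mathbb E[\log f(Y^f)-\log f(Y)]\le LW_2.$$

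Fact (T) gives $W_2^2\le4LW_2$, so $W_2\le4L$.

*Step 2: $g$ has a small discrete gradient.* Put $\partial_jg(J)=g(J\triangle\{j\})-g(J)$. We have $\rho_{J\triangle\{j\}}\propto u_j\rho_J$, where $u_j=\ell_j$ if $j\notin J$ and $u_j=1/\ell_j$ otherwise. Therefore

$$\partial_jg(J)=\log\mathbb Eu_j(Y^f)-\log\mathbb Eu_j(Y).$$

As a function of $\langle a_j,\cdot\rangle$, $\ell_j$ is $1$-Lipschitz and at least $1/2$, while $1/\ell_j$ is $4$-Lipschitz and at least $2/3$. In both cases $|\partial_jg(J)|\le6\,\mathbb E|\langle a_j,Y^f-Y\rangle|$. The same coupling serves every $j$. Thus, for every $J$,

$$\sum_j(\partial_jg(J))^2\le36\,\mathbb E\sum_j\langle a_j,Y^f-Y\rangle^2\le36\eta W_2^2\le576\eta L^2.\tag{6}$$

*Step 3: tilting by $e^g$ barely moves the marginals of $Q_y$.* Fix all coordinates except $j$, and let $g_0,g_1$ be the two values of $g$. By Jensen's inequality,

$$\mathrm{Ent}_j\,e^g\le\mathrm{Cov}_j(g,e^g)=p_j(1-p_j)(g_1-g_0)(e^{g_1}-e^{g_0})\le(g_1-g_0)^2\,\mathbb E_je^g.$$

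The last step uses $p_j(1-p_j)\max\{e^{g_0},e^{g_1}\}\le\mathbb E_je^g$.

Let $Q_y^g\propto e^gQ_y$ and $q_j=Q_y^g(j\in J)$. By (E) and (6),

$$\mathrm{KL}(Q_y^g\|Q_y)=\mathrm{Ent}(e^g)/\mathbb Ee^g\le576\eta L^2.$$

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Pinsker's inequality then gives $\sum_j(q_j-p_j)^2\le288\eta L^2$.

*Step 4: differentiating in $y$.* We have

$$\nabla\log\mathbb E_{Q_y}e^g=\sum_j\frac{q_j-p_j}{p_j(1-p_j)}\nabla p_j.$$

Here $p_j(1-p_j)\ge3/16$, and $\nabla p_j$ is $a_j$ times a scalar of absolute value at most $1/2$. Goodness gives $\|\sum_jt_ja_j\|\le\sqrt\eta\|t\|$ for every vector $t$. So, for any function $g$,

$$\|\nabla\log\mathbb E_{Q_y}e^g\|\le\tfrac83\sqrt\eta\,\Big(\sum_j(q_j-p_j)^2\Big)^{1/2}.\tag{7}$$

For our $g$, this is at most $\frac83\sqrt{288}\,\eta L\le L/2$. Since $K$ is convex, the lemma follows. ∎

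### B.3 Proof of Lemma 3

*Probability of goodness.* The Poisson tail bound gives $\Pr[M>4m]\le e^{-m/2}$. For a unit vector $u$ and an independent standard normal $G$, (4) gives

$$\mathbb Ee^{\langle b_S,u\rangle^2/(4\kappa^2)}=\mathbb Ee^{G\langle b_S,u\rangle/(\sqrt2\kappa)}\le\mathbb Ee^{G^2/4}=\sqrt2.$$

Take $4m$ independent samples and a $\frac12$-net of the unit sphere with at most $5^d$ points. By Markov's inequality, $\sum_j\langle b_{S_j},u\rangle^2\le4\kappa^2(3m+2d)$ on the whole net, except with probability at most $5^d4^me^{-3m-2d}\le e^{-m}$. Passing from the net to the sphere costs a factor of $4$. Hence

$$\Big\|\sum_ja_ja_j^\top\Big\|_{\rm op}\le\frac{16\kappa^2(3m+2d)}{m^2}\le\frac{3D}{2m}+\frac{2D^2}{m^2}\le\eta.$$

The same bound holds for the first $M$ samples when $M\le4m$. A block is therefore bad with probability at most $2Te^{-m/2}$. This is below $1/2$, since $T\le m$ and $m\ge7200$.

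*Minorisation.* Fix a good block and $z\in K$. The transition density of its last pool is $f_z(y)=\mathbb E_{Q_y}\rho_J(z)$. Apply (7) with $g(J)=\log\rho_J(z)$, using $|q_j-p_j|\le1$ and $M\le4m$. This shows that $\log f_z$ is $\sqrt m$-Lipschitz.

Apply Lemma 2 to the other $T-1$ pools. Then $y\mapsto\log P_{\mathcal B}(y,z)$ has Lipschitz constant at most $2^{1-T}\sqrt m\le1/(2B)$. Thus $P_{\mathcal B}(y,z)\ge e^{-1/2}P_{\mathcal B}(0,z)\ge\frac12P_{\mathcal B}(0,z)$. ∎

### B.4 Proofs of Lemma 4 and Proposition 3

*Proof of Lemma 4.* Run a $\mathrm{Poisson}(2t)$ number of independent trials. In each trial, choose $S$ with probability $p(S)|r(S)|/t$, evaluate it to get $V$, and put $U=V\,\mathrm{sgn}\,r(S)$. With the remaining probability, put $U=0$. The trial fails with probability $(1-U)/2$.

The number of failures is Poisson with mean $t(1-\mathbb EU)=t-\mathbb E_p[vr]$. The required event is that no trial fails. ∎

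*Proof of Proposition 3.* We analyse the three procedures in order.

*Stationary samples $\nu$.* Define the measure $\Lambda=\mathbb E[\alpha_{\mathcal B}P_{\mathcal B}(0,\cdot)]$ and the kernel $\bar R=\mathbb E[(1-\alpha_{\mathcal B})R_{\mathcal B}]$. By Lemma 3, $\Lambda$ has mass $\bar\alpha\ge1/4$, and each $\bar R(y,\cdot)$ has mass $1-\bar\alpha$.

The pools of a block are independent, so Lemma 1 gives $\nu=\nu\,\mathbb EP_{\mathcal B}=\Lambda+\nu\bar R$. Iterating gives $\nu=\sum_{k\ge0}\Lambda\bar R^k$. The blocks are independent, so the law of the output restricted to $\{\tau=k+1\}$ is $\Lambda\bar R^k$. Hence the output has law $\nu$. By Wald's identity, the expected budget is $2mT\,\mathbb E\tau\le8mT$.

*Ball samples $\mathcal N(\mu,I)$ conditioned on $K$.* We have $|r_y(S)|\le|\langle b_S,y\rangle|\,\mathbf 1\{|\langle b_S,y\rangle|>m/4\}$. For $y\in K$, Cauchy–Schwarz and (5) give

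$$\mathbb E_p|r_y|\le\sqrt2\,D\,e^{-m^2/(64D^2)}\le D^{-10}.\tag{8}$$

So $\mathrm{Coin}(r_y,1)$ is well defined and has probability at least $e^{-2}$. Also,

$$m\mathbb E_x\ell_x(y)+\mathbb E_p[vr_y]=m+\langle\mu,y\rangle.$$

The accepted point therefore has density $\mathbf 1_K(y)e^{\langle\mu,y\rangle}\gamma(y)/A$, where $A=\int_Ke^{\langle\mu,y\rangle}\gamma(y)\,dy$. The expected budget is at most $e^2(8mT+2)$.

*Gaussian samples $\mathcal N(\mu,I)$.* For $z\notin K$, we have $4\kappa\|z\|\le\|z\|^2/8\le\|z\|^2/4-B^2/8$. Hence

$$\int_{K^c}e^{4\kappa\|z\|}\gamma(z)\,dz\le2^{d/2}e^{-B^2/8}\le e^{-B^2/16}\le e^{-2D}.\tag{9}$$

It follows that $\gamma(K)\ge3/4$, that $\int h\le1$, and that $\int4\kappa\|z\|h(z)\,dz\le1$. The coin in line 3 is well defined, because $\mathbb E_p|\langle b_S,z-y\rangle|\le\kappa\|z-y\|\le2\kappa\|z\|$. It costs at most one evaluation per round in expectation.

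In one round, line 1 returns $y\in K$ with sub-probability density $e^{\langle\mu,y\rangle}\gamma(y)/(2A)$. The output of Ball satisfies $\mathbb Ee^{-\langle\mu,y\rangle}=\gamma(K)/A$. So line 3 returns $z\notin K$ with sub-probability density

$$\tfrac12h(z)\,e^{\langle\mu,z\rangle-2\kappa\|z\|}\,\frac{\gamma(K)}A=\frac{e^{\langle\mu,z\rangle}\gamma(z)}{2A}.$$

The two expressions agree, and they are proportional to the density of $\mathcal N(\mu,I)$ on all of $\mathbb R^d$. Rounds are independent, and each succeeds with probability at least $1/2$. The output thus has the required law, and the expected budget is $O(mT)=O(D\log^{3/2}D)$. ∎

### B.5 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Put $H=\sum_{k=1}^{n-1}w_k/\sqrt{\lambda_k}$. For $s\ge1$, the sizes with $\min\{k,n-k\}\in(n2^{-s-1},n2^{-s}]$ contribute $O(s^{-1/2})$, so $H=O(\sqrt{\log n})$. Also $H\ge2$, because $\lambda_k\le\ln n$ and $\sum_kw_k=2\sum_{k<n}1/k\ge2\max\{1,\ln n\}$.

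Take $\Omega=2^N$. Let $p(\emptyset)=p(N)=1/4$, and let

$$p(S)=\frac{w_k}{2H\sqrt{\lambda_k}\binom nk}\quad\text{for }0<|S|=k<n.$$

Put $\beta_S=c_S/p(S)$, so that $\mathbb E_p[v(S)\beta_S]=\phi$. By (3), $\beta_S=2H\sqrt{\lambda_k}(\mathbf 1_S-\frac kn\mathbf 1)$ for $0<k<n$. Split $y$ into its positive and negative parts, and apply Cauchy–Schwarz and (S). This gives

$$\mathbb E\big[e^{\langle\beta_S,y\rangle}\,\big|\,|S|=k\big]\le e^{2H^2\|y\|^2}.$$

Conditioned on $S\in\{\emptyset,N\}$, the expectation is $\cosh(4\langle\mathbf 1,y\rangle/n)\le e^{8\|y\|^2/n}\le e^{2H^2\|y\|^2}$.

So $b_S=\beta_S/\sigma$ satisfies (4) with $\kappa=2H/\sigma\ge1$ and $\mu=\phi/\sigma$. Apply Proposition 3 with $d=n$, and multiply the output by $\sigma$. ∎

*Proof of Corollary 1.* Items 1–3 follow from the form of the Gaussian law. For item 4, the errors are independent and $(\epsilon_1|\phi_i|+\epsilon_2)/\sigma=\epsilon_1\sqrt{f_i}$. The failure probability is at most $2ne^{-\epsilon_2^2/(2\sigma^2)}$. For item 5, project $\hat\phi$ orthogonally onto the hyperplane $\sum_iy_i=v(N)-v(\emptyset)$, which contains $\phi$. ∎

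### B.6 Proof of Proposition 2

Call a size $k$ *central* if $n/4\le k\le3n/4$. There are at least $n/4$ central sizes. Each satisfies $\binom nk^{-1}\le2^{-n/4}\le\sigma^2$.

*(a)* Let $Z$ have the common error law. Fix a game $v$, and let $t_S$ be the probability that $S$ is evaluated. Change $v(S)$ by $+1$ or $-1$, staying in $[-1,1]$. Runs on the two games with the same randomness agree unless $S$ is evaluated. Since the estimator is pivotal, $\mathrm{TV}(Z,Z+c_S)\le t_S$, where TV is the total variation distance between laws. Translation invariance and the triangle inequality give

$$\mathrm{TV}(Z,Z+lc_S)\le l\,t_S\quad\text{for every integer }l\ge1.$$

Let $u_S=c_S/\|c_S\|$ and $s_S^2=\mathbb E\langle Z,u_S\rangle^2$. Take $l=\lfloor4s_S/\|c_S\|\rfloor+1$. By Chebyshev's inequality, the half-space $\{\langle\cdot,u_S\rangle\ge l\|c_S\|/2\}$ has probability at most $1/4$ under $Z$ and at least $3/4$ under $Z+lc_S$. Thus

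$$t_S\ge\frac1{2l}\ge\frac1{2+8s_S/\|c_S\|}.$$

Fix a central size $k$. By symmetry, the average of $u_Su_S^\top$ over $|S|=k$ is $(I-\mathbf 1\mathbf 1^\top/n)/(n-1)$. So the average of $s_S^2$ is at most $n\sigma^2/(n-1)\le2\sigma^2$. By (3), $\|c_S\|=\sqrt{w_k}/\binom nk\ge2/(\sqrt n\binom nk)$. Jensen's inequality now gives

$$\sum_{|S|=k}t_S\ge\frac1{2\binom nk^{-1}+4\sqrt2\,\sigma\sqrt n}\ge\frac1{8\sigma\sqrt n}.$$

Summing over central sizes proves (a).

*(b)* Let $\theta=20\sigma\le1/2$. Define two priors on games, indexed by $\pm$. For central sizes, the values $v(S)$ are independent signs with mean $\pm\theta\,\mathrm{sgn}(c_{S,1})$. All other values are $0$.

For $0<k<n$, we have $\sum_{|S|=k}|c_{S,1}|=2/n$. Hence $\pm\mathbb E_\pm\phi_1\ge\theta/2=10\sigma$. The prior variance of $\phi_1$ is at most the sum of $c_{S,1}^2$ over central sizes, which is at most $2\sigma^2$. Accuracy then gives

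$$\mathbb E_\pm(\hat\phi_1-\mathbb E_\pm\phi_1)^2\le(1+\sqrt2)^2\sigma^2\le6\sigma^2.$$

So the sign of $\hat\phi_1$ identifies the prior with error probability at most $0.06$. By Pinsker's inequality, the relative entropy between the two laws of the transcript exceeds $1$.

Each newly evaluated coalition contributes at most $\theta\ln\frac{1+\theta}{1-\theta}\le3\theta^2$ to this relative entropy, and repeated evaluations contribute nothing. By the chain rule, the expected budget under the first prior is at least $1/(3\theta^2)=1/(1200\sigma^2)$.

*(c)* Let $\psi$ be the characteristic function of the common error law. Draw $v$ uniformly from $\{-1,1\}^{2^N}$. For $t\in\mathbb R^n$, pivotality gives

$$\mathbb E\Big[e^{\mathrm i\langle t,\hat\phi\rangle}\prod_Sv(S)\Big]=\psi(t)\prod_S\mathrm i\sin\langle t,c_S\rangle.$$

Every $c_S$ is nonzero, so the right side is nonzero for small generic $t$. Suppose that some coalition is almost surely left unevaluated. Then $\prod_Sv(S)$ has conditional mean zero given the transcript and the estimator's randomness. The left side vanishes, a contradiction. ∎

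### B.7 Proof of Proposition 4

Evaluate $\Delta=v(N)-v(\emptyset)\in[0,2]$, and simulate a Poisson process of rate $\Delta$. At each arrival, draw a uniform permutation and a uniform level between $v(\emptyset)$ and $v(N)$. By monotonicity, binary search with at most $\lceil\log_2n\rceil$ evaluations finds the player whose entry crosses that level. By (1), this is player $i$ with probability $\phi_i/\Delta$. Assign the arrival to that player. The players then have independent Poisson processes with rates $\phi_i$.

Add to each an independent Poisson process of rate $\xi$, which needs no evaluations. The $k$-th arrival of player $i$ occurs at time $\tau_i=\Gamma_i/(\phi_i+\xi)$, with independent $\Gamma_i\sim\mathrm{Gamma}(k,1)$. Return $\hat\phi_i=(k-1)/\tau_i-\xi$. The variable $(k-1)/\Gamma_i$ has mean $1$ and variance $1/(k-2)$, which gives unbiasedness and $f_i=k-2$.

It suffices to simulate until the time $\tau^*$ at which every added process has had $k$ arrivals. This time is independent of the rate-$\Delta$ process. Since $\mathbb Ee^{\xi\tau^*/2}\le n2^k$, Jensen's inequality gives $\mathbb E\tau^*\le2(k\ln2+\ln n)/\xi$. The expected budget is at most $2+\Delta\lceil\log_2n\rceil\,\mathbb E\tau^*$, as claimed. ∎
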